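\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}_R}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\mse}{mse}

\title{Compressed Sensing and Generative Modeling are Equivalent,\\ Signal by Signal}
\author{Claude}
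\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are judged by the likelihood they give to a signal, and compressed sensing decoders by how their error on it falls as measurements are added. We show that these two criteria measure the same thing. For every generative model there is a decoder such that, for every signal of bounded norm and every $M$, the area under the log-error curve over the first $M$ Gaussian measurements is at most the model's code length for those measurements, plus $\Lambda=\log(1+\mathrm{SNR})$. Conversely, for every decoder there is a generative model whose code length is at most that area plus $O((1+\Lambda)\log 2M)$, again for every such signal and every $M$. The leading constant is one in both directions and the additive terms do not depend on the dimension. The model is arbitrary, and the signal need not be drawn from it or lie near its range. For orthogonal measurements the result converts average PSNR into bits per dimension and back. The equivalence is information-theoretic: we do not claim that the conversions are efficient.
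\end{abstract}

\section{Introduction}

In compressed sensing, an unknown signal $x\in\R^n$ is observed through noisy linear measurements
\[
  y_i=\ip{a_i,x}+\sigma\xi_i,\qquad i=1,2,\dots,
\]
and a decoder turns the first $m$ of them into an estimate $\wh x_m$. We take $a_i\sim N(0,I_n)$ and $\xi_i\sim N(0,1)$, all independent. Dividing by $\sqrt m$ gives the familiar form $y=Ax+\eta$, with $A_{ij}\sim N(0,1/m)$ and $\E\norm{\eta}^2=\sigma^2$. When $m<n$ no decoder is accurate on all signals, so each decoder must favor some signals over others.

The classical choice is to favor sparse signals~\cite{CRT06,Don06}. Bora, Jalal, Price and Dimakis~\cite{BJPD17} proposed to favor the outputs of a generative model. For an $L$-Lipschitz generator with $k$ latent variables, they showed that about $k\log L$ measurements give an error within a constant factor of the noise plus the distance from $x$ to the range of the generator. In their experiments the error curve flattens at that distance, and Lasso eventually overtakes it. They concluded that the model should grow with the number of measurements, and they suggested that recovery performance could serve as a benchmark for generative models.

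These remarks point to a question that the range of a model cannot answer. Flows, autoregressive models and diffusion models have all of $\R^n$ as their range, and what they know about a signal is expressed by its likelihood. How much reconstruction accuracy is a unit of likelihood worth? And can a decoder that uses no generative model, such as Lasso or a network trained end to end, achieve something that no generative model accounts for?

\noindent\textbf{Our Contributions:} We answer both questions up to logarithmic additive terms. We score a decoder $D=(\wh x_0,\wh x_1,\dots)$ on a signal $x$ by the area under its log-error curve,
\begin{equation}\label{eq:area}
  \Area_M(D,x)=\frac12\sum_{m=0}^{M-1}\E\log\Big(1+\frac{\norm{\wh x_m-x}^2}{\sigma^2}\Big).
\end{equation}
A generative model is any probability distribution $Q$ on $\R^n$. Let $p_x$ be the density of $y=(y_1,\dots,y_M)$ given the rows $a_i$ and the signal $x$, and let $p_Q=\int p_{x'}\,dQ(x')$. We score $Q$ on $x$ by its code length
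\begin{equation}\label{eq:len}
  \Len_M(Q,x)=\E\log\frac{p_x(y)}{p_Q(y)}.
\end{equation}
This is the negative log-likelihood that $Q$ gives to the measurements of $x$, minus the entropy of the noise. In both definitions $x$ is fixed, and the expectation is over the rows, the noise and any coins of the decoder. Throughout,
\[
  \ball=\{x\in\R^n:\norm{x}\le R\},\qquad \Lambda=\log(1+R^2/\sigma^2).
\]

\begin{theorem}\label{thm:direct}
For every generative model $Q$ there is a decoder $D$ such that, for all $x\in\ball$ and all $M\ge1$,
\[
  \Area_M(D,x)\le \Len_M(Q,x)+\Lambda .
\]
\end{theorem}

The bound involves no latent dimension, Lipschitz constant or ambient dimension, and it does not assume that $Q$ is the distribution of the signal. One decoder serves all signals and all numbers of measurements. The additive term cannot be reduced below $\Lambda/4-\log 2$.

Our second theorem says that every decoder owes its performance to some generative model.

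\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ with the following property. For every decoder $D$, possibly randomized, there is a generative model $Q$ such that, for all $x\in\ball$ and all $M\ge1$,
\[
  \Len_M(Q,x)\le \Area_M(D,x)+C(1+\Lambda)\log 2M .
\]
\end{theorem}

The model $Q$ is a single distribution on $\R^n$, chosen before the rows are drawn. The two theorems describe which trade-offs between signals a decoder can make: up to the additive terms, they are the trade-offs that a probability distribution can make. This is the role that the Kraft--McMillan theorem plays in lossless compression~\cite{CT06}.

Both theorems also hold for orthogonal measurements. In that case $n$ measurements reveal the signal plus white noise, and the code length becomes the usual test log-likelihood of a dithered image.

\begin{theorem}\label{thm:psnr}
Let $a_1,\dots,a_n$ be $\sqrt n$ times the rows of a uniformly random orthogonal matrix, and let $\Pi_m$ project onto the orthogonal complement of $a_1,\dots,a_m$. Put $s=\sigma/\sqrt n$, let $g\sim N(0,I_n)$, and define
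\[
  \mse_m=s^2+\frac{\norm{\Pi_m(\wh x_m-x)}^2}{n-m},\qquad
  H(D,x)=\frac12\sum_{m=0}^{n-1}\E\log(2\pi e\,\mse_m).
\]
\begin{itemize}
\item[(a)] For every density $q$ on $\R^n$ there is a decoder $D$ with $H(D,x)\le \E[-\log q(x+sg)]+\Lambda$ for all $x\in\ball$.
\item[(b)] For every decoder $D$ there is a density $q$ with $\E[-\log q(x+sg)]\le H(D,x)+C(1+\Lambda)\log 2n$ for all $x\in\ball$.
\end{itemize}
\end{theorem}

Here $\mse_m$ is the noise floor plus the squared error per unmeasured coordinate. If $\overline{\mathrm{PSNR}}$ is the average of $\E[-10\log_{10}\mse_m]$ over $m$, then $H(D,x)$, in bits per dimension, equals
\[
  \tfrac12\log_2(2\pi e)-\overline{\mathrm{PSNR}}/(20\log_{10}2).
\]
So one bit per dimension is worth $6.02$ dB of average PSNR on each individual image. For pixels in $[0,1]$ and $s=1/256$, the term $\Lambda$ in part (a) is about $16$ bits for the whole image, at any resolution. In this sense the benchmark suggested in~\cite{BJPD17} is log-likelihood.

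\section{Our Decoder}\label{sec:decoder}

Logarithms are natural unless a base is shown, $h$ is differential entropy, and $C$ denotes absolute constants.

We treat the Gaussian and orthogonal ensembles together. In the orthogonal ensemble the number of measurements is always at most $n$. Let $\cF_m$ be the $\sigma$-field generated by $(a_i,y_i)_{i\le m}$, and define
\[
  \ip{v,v'}_m=\E\big[\ip{a_{m+1},v}\ip{a_{m+1},v'}\mid a_1,\dots,a_m\big],\qquad \norm{v}_m^2=\ip{v,v}_m .
\]
For Gaussian rows $\norm{v}_m=\norm{v}$. For orthogonal rows $\norm{v}_m^2=\frac{n}{n-m}\norm{\Pi_m v}^2$ when $m<n$. In both cases $\E\norm{v}_m^2=\norm{v}^2$ for fixed $v$. For orthogonal rows we also adopt the convention $\norm{v}_n=0$. Put
\[
  \alpha_m(D,x)=\tfrac12\,\E\log\big(1+\norm{\wh x_m-x}_m^2/\sigma^2\big),\qquad \Area_M=\sum_{m<M}\alpha_m ,
\]
which agrees with~\eqref{eq:area} for Gaussian rows.

The decoder uses the model only through its predictions of the next measurement.

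\begin{definition}
A \emph{forecaster} $q$ gives, for each $m$, a probability density $q_m$ on $\R$ that depends measurably on $a_1,\dots,a_{m+1}$ and $y_1,\dots,y_m$. Its code length on $x$ is $\Len_M(q,x)=\sum_{m<M}\ell_m(q,x)$, where
\[
  \ell_m(q,x)=\E\,\KL\big(N(\ip{a_{m+1},x},\sigma^2)\,\big\|\,q_m\big)\in[0,\infty].
\]
\end{definition}

A generative model $Q$ gives the forecaster formed by the conditional densities of $p_Q$. By the chain rule for relative entropy, its code length is~\eqref{eq:len}.

The function $\alpha_m$ is not convex in the estimate. We therefore let the decoder also report an error bar $\wh w_m>0$, and we charge it
\[
  \loss_m(x)=\frac12\,\E\Big[\log\frac{\wh w_m}{\sigma^2}+\frac{\sigma^2+\norm{\wh x_m-x}_m^2}{\wh w_m}-1\Big].
\]
Since $\log t\le t-1$, we have $\alpha_m\le\loss_m$. Our decoder solves
\begin{equation}\label{eq:program}
  \min_{(\wh x_m,\wh w_m)_{m\ge0}}\ \ \sup_{x\in\ball,\ M\ge1}\ \sum_{m<M}\big(\loss_m(x)-\ell_m(q,x)\big),
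\end{equation}
and then discards the error bars. The problem is convex in the functions $1/\wh w_m$ and $\wh x_m/\wh w_m$, and we will show that its value is at most $\Lambda$.

We do not claim that the posterior mean under $Q$ has the same guarantee. Nor do we claim that~\eqref{eq:program} can be solved efficiently: even inverting a given ReLU generator is NP-hard~\cite{LJDD19}.

\section{Related Work}

The measurement bound of~\cite{BJPD17} is optimal up to constants for the worst Lipschitz generator~\cite{KKP20,LS20}. Several works lower the error floor by enlarging the model, using sparse deviations~\cite{DGE18}, invertible networks~\cite{ADLAH20} or a tunable latent dimension~\cite{GCDCH26,LH26}. The theory in the last three papers concerns linear generators. Jalali and Maleki~\cite{JM16} turn lossy compression codes into decoders.

For arbitrary generative models, the closest result is that of Jalal, Karmalkar, Dimakis and Price~\cite{JKDP21}. They show that posterior sampling is near-optimal when the signal is drawn from the model, or from a distribution close to it in Wasserstein distance. Their upper and lower bounds differ by constant factors in the error and by a factor of order $\log(1+\mathrm{SNR})$ in the number of measurements. Our bounds hold for each fixed signal, and their only losses are additive. On the other hand, their guarantee holds with high probability and their lower bound covers arbitrary matrices, whereas we control the expected log error for two random ensembles.

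For denoising in white Gaussian noise, exact identities link squared error to mutual information~\cite{GSV05}, and link the error of a mismatched posterior mean to relative entropy~\cite{Ver10}. They are used to compute likelihoods of diffusion models~\cite{KBV23}. For compressed sensing, Reeves and Pfister~\cite[Theorem 2]{RP16} proved that the sum over $m$ of $\frac12\log(1+\mathrm{MMSE}_m/\sigma^2)$ equals the mutual information up to $O(n^{1-r})$, for some constant $r\in(0,1)$. This assumes a correctly specified prior with i.i.d.\ coordinates and $M=O(n)$. We take from them the plan of adding one measurement at a time and charging its non-Gaussianity to a telescoping quantity. That random projections are often nearly Gaussian goes back to Sudakov~\cite{Sud78} and to Diaconis and Freedman~\cite{DF84}. Reeves~\cite{Ree17} gave bounds in relative entropy, in terms of the concentration of the norm and of inner products. The bound we use, Lemma~\ref{lem:one}, is in terms of the drop in log variance.

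We borrow two further ideas. Passing from all priors to all individual signals by a minimax theorem is standard in universal prediction~\cite{MF98}, and No and Weissman~\cite{NW14} applied it to estimation in Gaussian and Poisson channels. The error estimator in the proof of Theorem~\ref{thm:converse} is a form of multilevel Monte Carlo~\cite{Gil08}.

\section{Theoretical Results}

Each direction is proved first for a random signal with finitely many values, and then transferred to all signals at once. The proofs of the lemmas are in Appendix A.

We start with Theorem~\ref{thm:direct}. A measurement with predictive variance $w$ carries at most $\frac12\log(w/\sigma^2)$ nats. We need the reverse inequality, which says that a large error forces an informative measurement. This is false in general: a signal that is equally likely to be either of two distant points has a large variance but only one bit of entropy. In that example, however, one measurement removes almost all of the variance. The first lemma shows that every shortfall in information is paid for in this way.

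\begin{lemma}\label{lem:one}
Fix $a_1,\dots,a_m$. Let $X\in\R^n$ take finitely many values and be independent of $(a,\xi)=(a_{m+1},\xi_{m+1})$, and let $y=\ip{a,X}+\sigma\xi$. Define
\[
  w=\sigma^2+\E\norm{X-\E X}_m^2,\qquad
  w'=\sigma^2+\E\big[\norm{X-\E[X\mid a,y]}_{m+1}^2\ \big|\ a,y\big].
\]
Then
\[
  0\le \frac12\log\frac{w}{\sigma^2}-I(X;y\mid a)\le \E\log\frac{w}{w'} .
\]
\end{lemma}

The right side telescopes along a sequence of measurements, so the total shortfall is at most $\Lambda$. To remove the prior we use the following form of the minimax theorem, due to Fan~\cite{Fan57}.

\begin{lemma}\label{lem:fan}
Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $(f_i)$ be a family of real-valued, convex, lower semicontinuous functions on $K$. Suppose that for every finitely supported probability vector $(\nu_i)$ some $z\in K$ has $\sum_i\nu_if_i(z)\le0$. Then some $z\in K$ has $f_i(z)\le0$ for all $i$.
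\end{lemma}

We apply it with a prior on both the signal and the horizon $M$. This gives a slightly more general form of Theorem~\ref{thm:direct}, in which the sum may start anywhere.

\begin{lemma}\label{lem:direct}
In either ensemble, for every forecaster $q$ and every $m_0\ge0$ there is a deterministic decoder $D$ such that, for all $x\in\ball$ and all $M>m_0$,
\[
  \sum_{m=m_0}^{M-1}\alpha_m(D,x)\le\sum_{m=m_0}^{M-1}\ell_m(q,x)+\Lambda .
\]
\end{lemma}

The term $\Lambda$ has the right order. Let $Q$ be uniform on $\pm x_0$, where $\norm{x_0}=R$. Then $\Len_M(Q,\pm x_0)\le\log2$. Any estimate $\wh x_0$ is at distance at least $R$ from one of the two points, so even a randomized decoder has $\alpha_0\ge\Lambda/4$ on one of them.

Theorem~\ref{thm:converse} needs a different argument. A decoder that knew its own error could forecast the next measurement by a Gaussian of the right variance, and its code length would equal its area. But a decoder does not know its error, and the error changes whenever the estimate does. Freezing the estimate over blocks of measurements, and learning the error anew in each block, gives a loss of order $\sqrt M$ up to logarithms. To lose only logarithms, we must know the log error at a typical time $m$ to within about $1/\sqrt m$, even though the current estimate has been tested on very few measurements.

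The way out is that two estimates are easy to compare when their residuals point in similar directions. When the residuals point in different directions, the two estimates can be merged into a better one.

\begin{lemma}\label{lem:angle}
Let $r,r'$ be nonzero vectors at angle $\theta$, and let $\Gamma$ be a standard Gaussian matrix with $B\ge3$ rows.
\begin{itemize}
\item[(a)] The variable $t=\log\frac{\norm{\Gamma r}^2}{\norm{\Gamma r'}^2}-\log\frac{\norm{r}^2}{\norm{r'}^2}$ satisfies $\E t=0$ and $\E t^2\le \frac{4\sin^2\theta}{B-2}$.
\item[(b)] Let $B=4$, $\lambda=1/\norm{\Gamma r}$ and $\lambda'=1/\norm{\Gamma r'}$. Then
\[
  \E\log\Big\|\frac{\lambda r+\lambda'r'}{\lambda+\lambda'}\Big\|^2\le\frac{\log\norm{r}^2+\log\norm{r'}^2}{2}-\frac{\sin^2\theta}{8}.
\]
\end{itemize}
\end{lemma}

By part (b), the residual of an optimal decoder can turn only as fast as its log error falls, and the total fall is about $\Lambda$ at most. By part (a), we can then track the error through a chain of comparisons with estimates of geometrically increasing age. Each of the $O(\log M)$ time scales costs $O(1+\Lambda)$ in total, which gives the next lemma.

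\begin{lemma}\label{lem:converse}
In either ensemble, let the signal $X\in\ball$ take finitely many values and be independent of the rows and the noise. For every decoder $D$ and every $M\ge1$,
\[
  I(X;y_1,\dots,y_M\mid a_1,\dots,a_M)\le \E\Area_M(D,X)+C(1+\Lambda)\log 2M .
\]
\end{lemma}

We now combine the lemmas. Theorem~\ref{thm:direct} is Lemma~\ref{lem:direct} with $m_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}, in either ensemble]
Fix $M$, and let $K$ be the set of probability measures on $\ball$ with the weak topology. For each $x$, the function $Q\mapsto\Len_M(Q,x)$ is convex. It is continuous by dominated convergence, because $\sup_{x'\in\ball}|\log p_{x'}(y)|$ is integrable. If $X$ has a finitely supported law $\nu$, then $\E\Len_M(\nu,X)$ is the mutual information in Lemma~\ref{lem:converse}. So Lemma~\ref{lem:fan}, indexed by the $x\in\ball$ of finite area, gives a model $Q_M$ with
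\[
  \Len_M(Q_M,x)\le\Area_M(D,x)+C(1+\Lambda)\log 2M\qquad\text{for all }x\in\ball .
\]
Let $Q$ be a mixture that gives $Q_M$ weight at least $1/(M(M+1))$. Then $\Len_M(Q,x)\le\Len_M(Q_M,x)+\log(M(M+1))$, and the last term is absorbed by increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psnr}]
We have $H(D,x)=\Area_n(D,x)+\frac n2\log(2\pi es^2)$. Let $A$ be the invertible matrix with rows $a_1,\dots,a_n$. Given $A$, the measurements have the law of $A(x+sg)$. A density $q$ defines the forecaster formed by the conditional densities of $AX'$, where $X'\sim q$. Relative entropy is invariant under $A$, so
\[
  \Len_n(q,x)=\KL\big(N(x,s^2I_n)\,\|\,q\big)=\E[-\log q(x+sg)]-\tfrac n2\log(2\pi es^2).
\]
Part (a) now follows from Lemma~\ref{lem:direct}. For part (b), take $Q$ from the previous proof and let $q$ be the density of $Q*N(0,s^2I_n)$.
\end{proof}

\section{Models}

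We now apply the theorems to particular kinds of models. The rows are Gaussian unless we say otherwise.

\subsection{Any model, at a fixed number of measurements}

The area bound has a local form, in which the error is controlled by the slope of the code length.

\begin{corollary}
For every generative model $Q$ and all integers $1\le W\le M$, there is a randomized estimate $\wh x$ based on $M$ measurements such that, for all $x\in\ball$,
\[
  \frac12\,\E\log\Big(1+\frac{\norm{\wh x-x}^2}{\sigma^2}\Big)\le\frac{\Len_M(Q,x)-\Len_{M-W}(Q,x)+\Lambda}{W}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:direct} with $m_0=M-W$, and output $\wh x_m$ for a uniformly random $m\in\{m_0,\dots,M-1\}$.
\end{proof}

Thus a model that predicts a short run of measurements of $x$ well yields a reconstruction of the whole of $x$ at the corresponding accuracy, however badly it predicted the earlier ones.

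\subsection{Lipschitz generators of all sizes}

The code length can be bounded by the mass that the model puts near the signal.

\begin{corollary}\label{cor:ball}
For every generative model $Q$ there is a decoder $D$ such that, for all $x\in\ball$, $M\ge1$ and $0\le\rho\le R$,
\[
  \Area_M(D,x)\le\frac M2\log\Big(1+\frac{\rho^2}{\sigma^2}\Big)+\log\frac{1}{Q\{x':\norm{x'-x}\le\rho\}}+2\Lambda+\log M+1 .
\]
\end{corollary}

\begin{proof}
Use the forecaster that believes the signal is $x'\sim Q$ and the noise variance is $v$, where $\log(v/\sigma^2)$ is independent of $x'$ and uniform on $[0,\Lambda+1]$. A fixed pair $(x',v)$ has code length
\[
  \frac M2\Big(\log\frac v{\sigma^2}+\frac{\sigma^2+\norm{x-x'}^2}{v}-1\Big).
\]
Consider the pairs with $\norm{x'-x}\le\rho$ and $1\le v/(\sigma^2+\rho^2)\le e^{1/M}$. Each has code length at most $\frac M2\log(1+\rho^2/\sigma^2)+\frac12$, and together they have mass $Q\{\norm{x'-x}\le\rho\}/(M(\Lambda+1))$. Restrict the mixture to these pairs and apply Jensen's inequality. Then use Lemma~\ref{lem:direct} and $\log(\Lambda+1)\le\Lambda$.
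\end{proof}

Let $G_1,G_2,\dots$ be generators, where $G_j$ is $L_j$-Lipschitz on the ball of radius $r$ in $\R^{k_j}$. Let $\rho_j$ be the distance from $x$ to the range of $G_j$. Let $Q$ pick $j$ with probability $1/(j(j+1))$ and apply $G_j$ to a uniform latent vector. For $0<\delta\le2L_jr$, shrinking the latent ball by the factor $\delta/(2L_jr)$ towards the best latent vector gives a set whose image is within $\rho_j+\delta$ of $x$. So, whenever $\rho_j+\delta\le R$, Corollary~\ref{cor:ball} gives
\[
  \frac1M\sum_{m<M}\E\log\frac{\sigma^2+\norm{\wh x_m-x}^2}{\sigma^2+(\rho_j+\delta)^2}
  \le\frac2M\Big(k_j\log\frac{2L_jr}{\delta}+2\Lambda+\log\big(Mj(j+1)\big)+1\Big).
\]
This recovers the measurement rate of~\cite[Theorem 1.2]{BJPD17}, for Gaussian noise and in geometric mean, with a factor on the representation error that tends to one. A single decoder satisfies the bound for every $j$, so it is not limited by the error floor of any one generator.

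\subsection{The true distribution}

Let $X$ have any distribution $P$ on $\ball$, and let $I(M)=I(X;y_1,\dots,y_M\mid a_1,\dots,a_M)$. Let $\alpha_m^*=\inf_D\E\,\alpha_m(D,X)$ be the best achievable log error with $m$ measurements.

\begin{corollary}
For every such $P$ and every $M\ge1$,
\[
  I(M)-C(1+\Lambda)\log 2M\le\sum_{m<M}\alpha_m^*\le I(M)+\Lambda .
\]
Moreover, for integers $1\le W\le m$ and with $\Delta=C(1+\Lambda)\log 4m$,
\[
  \frac{I(m+W)-I(m)-\Delta}{W}\le\alpha_m^*\le\frac{I(m)-I(m-W)+\Delta}{W}.
\]
\end{corollary}

\begin{proof}
We have $\E\Len_M(Q,X)\ge I(M)$ for every $Q$, with equality for $Q=P$. Averaging Theorems~\ref{thm:direct} and~\ref{thm:converse} over $X$ gives the first claim. The sequence $\alpha^*_m$ is nonincreasing, so $\alpha_m^*$ lies between its averages over $[m,m+W)$ and $[m-W,m)$. Subtracting instances of the first claim bounds these averages.
\end{proof}

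This is an analog of the relation in~\cite{RP16} for arbitrary bounded priors, with a logarithmic remainder. It uses the mean of the log error, because the log of the mean error overweights the hard signals when a prior mixes easy and hard ones.

\subsection{Models implicit in decoders}

Models can be mixed, so decoders can be too. Given decoders $D_1,D_2,\dots$, convert each to a model, mix the models with weights $1/(j(j+1))$, and convert back. The result is a decoder $D$ with
\[
  \Area_M(D,x)\le\Area_M(D_j,x)+2\log(j+1)+C(1+\Lambda)\log 2M
\]
for all $j$, all $M$ and all $x\in\ball$.

For orthogonal rows we also get a Kraft inequality that mentions no model. By Jensen's inequality, $\exp(\E\log q(x+sg))\le\E\,q(x+sg)$, and the right side integrates to one over $x$. So Theorem~\ref{thm:psnr}(b) shows that every decoder satisfies
\[
  \int_{\ball}e^{-H(D,x)}\,dx\le(2n)^{C(1+\Lambda)} .
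\]

\section{Conclusion}

For Gaussian or orthogonal measurements, the area under a log-error curve and the code length of a generative model can be converted into each other, on every signal, with a logarithmic additive loss. If computation is ignored, a better model and a better decoder are the same thing.

Three questions remain. Both conversions are existence results, and it is open which models admit an efficient decoder with the guarantee of Theorem~\ref{thm:direct}. Our proofs use rotation invariance, so they do not cover subsampled Fourier measurements. Finally, we do not know whether the product $\Lambda\log M$ in Theorem~\ref{thm:converse} can be replaced by a sum.

\section{Appendix A}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Subtracting $\ip{a,\E X}$ from $y$, we may assume that $\E X=0$. Then $\E y^2=w$. Write
\[
  I=I(X;y\mid a)=h(y\mid a)-\tfrac12\log(2\pi e\sigma^2).
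\]
The first inequality holds because a Gaussian maximizes entropy for a given second moment. If the rows are orthogonal and $m=n-1$, then $w'=\sigma^2$, and the second inequality follows from $I\ge0$ and $w\ge\sigma^2$. We exclude this case from now on.

For a fixed vector $v$ and a smooth Lipschitz function $f:\R^n\to\R$,
\begin{equation}\label{eq:ibp}
  \E[\ip{a,v}f(a)]=\E\,\ip{v,\nabla f(a)}_{m+1}.
\end{equation}
For Gaussian rows this is Gaussian integration by parts. For orthogonal rows, $a=\sqrt n\,u$ with $u$ uniform on the unit sphere of a space of dimension $d=n-m\ge2$. The function $u\mapsto\ip{u,v}$ has spherical gradient $\Pi_{m+1}v$ and spherical Laplacian $-(d-1)\ip{u,v}$. Green's identity therefore gives $(d-1)\E[\ip{u,v}f(a)]=\sqrt n\,\E\ip{\Pi_{m+1}v,\nabla f(a)}$, which is~\eqref{eq:ibp}.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $(a,t)\in\R^n\times\R$ define
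\[
  F(a,t)=\E_X\,\Phi\Big(\frac{t-\ip{a,X}}{\sigma}\Big),\qquad \psi=\Phi^{-1}\circ F,\qquad \psi'=\partial_t\psi .
\]
The function $F(a,\cdot)$ is the conditional distribution function of $y$. So $Z=\psi(a,y)$ is standard normal, and $p=\partial_tF$ is the conditional density of $y$. Let $\mu(a,t)=\E[X\mid a,y=t]$. By Bayes' rule $\nabla_aF=-p\mu$, and hence
\[
  \psi'=\frac{p}{\phi(\psi)}>0,\qquad \nabla_a\psi=-\psi'\mu .
\]
The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $\sigma p\le\phi(\psi)$, that is, $\psi'\le1/\sigma$. For each value of $X$, the variable $Z=\psi(a,\ip{a,X}+\sigma\xi)$ is therefore a smooth Lipschitz function of $(a,\xi)$, with
\[
  \nabla_aZ=\psi'\,(X-\mu),\qquad \partial_\xi Z=\sigma\psi' .
\]
Here and below $\psi'$ and $\mu$ are evaluated at $(a,y)$.

Apply~\eqref{eq:ibp} in $a$ and Gaussian integration by parts in $\xi$, and then condition on $(a,y)$:
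\[
  \E[yZ]=\E\big[\psi'\,\ip{X,X-\mu}_{m+1}\big]+\sigma^2\,\E\psi'=\E[\psi'w'] .
\]
By Cauchy--Schwarz, $\E[yZ]\le\sqrt w$. Jensen's inequality then gives
\[
  \E\log\psi'+\E\log w'\le\tfrac12\log w .
\]
Finally,
\[
  \E\log\psi'=\E\log p(a,y)-\E\log\phi(Z)=-h(y\mid a)+\tfrac12\log(2\pi e)=-I-\log\sigma .
\]
Substituting this and adding $\frac12\log w-\E\log w'$ to both sides proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fan}}

\begin{proof}
Let $J$ be a finite set of indices, and let $V$ be the set of $v\in\R^J$ for which some $z\in K$ has $f_i(z)\le v_i$ for all $i\in J$. The set $V$ is convex, closed and closed under increasing coordinates. If $0\notin V$, then a linear functional is strictly positive on $V$. Its coefficients must be nonnegative, and normalizing them gives a probability vector that contradicts the hypothesis. So every finite family of the closed sets $\{f_i\le0\}$ has a common point. By compactness, all of them do.
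\end{proof}

\subsection{Proof of Lemma~\ref{lem:direct}}

\begin{proof}
\textbf{The set of decoders.} Write $\lambda=1/\wh w_m$ and $\beta=\wh x_m/\wh w_m$. We require $(\lambda,\beta)$ to lie in the compact convex set
\[
  \Omega=\big\{(\lambda,\beta):\ (\sigma^2+nR^2)^{-1}\le\lambda\le\sigma^{-2},\ \norm{\beta}\le R\lambda\big\}.
\]
Let $\gamma_m$ be the law of $(a_i,y_i)_{i\le m}$ when the signal is zero. The $\Omega$-valued functions form a closed, bounded, convex subset of $L^2(\gamma_m;\R^{n+1})$, which is weakly compact. Let $K$ be the product of these sets over $m$. It is compact and convex.

In these coordinates,
\[
  \loss_m(x)=\tfrac12\,\E\big[-\log(\lambda\sigma^2)+\lambda\sigma^2+\norm{\beta-\lambda x}_m^2/\lambda-1\big].
\]
The integrand is convex in $(\lambda,\beta)$. It is also bounded and Lipschitz on $\Omega$, uniformly in the data. The law of the data under $x$ is absolutely continuous with respect to $\gamma_m$. So $\loss_m(x)$ is convex and norm continuous as a function of the decoder, and hence weakly lower semicontinuous.

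We apply Lemma~\ref{lem:fan} to the functions
\[
  f_{x,M}=\sum_{m=m_0}^{M-1}\big(\loss_m(x)-\ell_m(q,x)\big)-\Lambda,\qquad x\in\ball,\ M>m_0,
\]
omitting the pairs for which some $\ell_m(q,x)$ in the sum is infinite. Since $\alpha_m\le\loss_m$, it suffices to check the hypothesis of that lemma.

\textbf{A random signal and horizon.} Let $(X,T)$ be a random pair of this kind with finitely many values, independent of the rows and the noise. We need a decoder in $K$ with $\E f_{X,T}\le0$. Measure the signal $X$, and let $\cG_m$ be generated by $\cF_m$ and $\min(T,m+1)$. These $\sigma$-fields increase with $m$, and $\{T>m\}\in\cG_m$. Define
\[
  \mu_m=\E[X\mid\cG_m],\qquad w_m=\sigma^2+\E\big[\norm{X-\mu_m}_m^2\mid\cG_m\big].
\]
On the event $\{T>m\}$, both are given by functions of the first $m$ rows and measurements alone. Take these functions as $\wh x_m$ and $\wh w_m$. They satisfy the constraints defining $\Omega$. If the event has probability zero, choose any admissible values. With this decoder,
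\begin{equation}\label{eq:bayesloss}
  \E\big[1_{T>m}\loss_m(X)\big]=\E\big[1_{T>m}\tfrac12\log(w_m/\sigma^2)\big].
\end{equation}

Let $i_m$ be the mutual information $I(X;y_{m+1}\mid a_{m+1})$ computed under the conditional law given $\cG_m$. Put $\delta_m=\frac12\log(w_m/\sigma^2)-i_m$. Given $\cG_m$, the signal is independent of $(a_{m+1},\xi_{m+1})$, so Lemma~\ref{lem:one} applies. It gives
\[
  0\le\delta_m\le\E[\log(w_m/w_m')\mid\cG_m],
\]
where $w_m'$ is defined by conditioning on $(\cG_m,a_{m+1},y_{m+1})$. Further conditioning reduces variance on average, so $\E[w_{m+1}\mid\cG_m,a_{m+1},y_{m+1}]\le w_m'$. By Jensen's inequality, $\E\log w_{m+1}\le\E\log w_m'$. If $N$ is the largest value of $T$, we get
\begin{equation}\label{eq:telescope}
  \sum_{m=m_0}^{N-1}\E[1_{T>m}\delta_m]\le\sum_{m=m_0}^{N-1}\E\delta_m\le\E\log\frac{w_{m_0}}{w_N}\le\Lambda .
\end{equation}
The last step uses $w_N\ge\sigma^2$ and $\E w_{m_0}\le\sigma^2+R^2$.

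Among all forecasts, the true conditional density minimizes the expected relative entropy. Therefore
\[
  i_m\le\E\big[\KL\big(N(\ip{a_{m+1},X},\sigma^2)\,\|\,q_m\big)\mid\cG_m\big],
\]
and so $\E[1_{T>m}i_m]\le\E[1_{T>m}\ell_m(q,X)]$. Together with~\eqref{eq:bayesloss} and~\eqref{eq:telescope}, this gives $\E f_{X,T}\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:angle}}

\begin{proof}
Let $u=\Gamma r/\norm{r}$ and $v=\Gamma r'/\norm{r'}$, so that $e^t=\norm{u}^2/\norm{v}^2$. The pair $(u,v)$ is exchangeable, so $t$ is symmetric and $\E t=0$. We may write $u=v\cos\theta+v'\sin\theta$ with $v,v'$ independent standard Gaussian vectors in $\R^B$. Since $\E\norm{v}^{-2}=1/(B-2)$,
\[
  \E\cosh t=\E e^t=\cos^2\theta+\frac{B}{B-2}\sin^2\theta=1+\frac{2\sin^2\theta}{B-2}.
\]
Part (a) follows from $t^2\le2(\cosh t-1)$.

For part (b), let $z=(\lambda r+\lambda'r')/(\lambda+\lambda')$. We have
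\[
  \norm{\lambda r+\lambda'r'}^2=\frac1{\norm u^2}+\frac1{\norm v^2}+\frac{2\cos\theta}{\norm u\norm v},\qquad
  (\lambda+\lambda')^2\ge4\lambda\lambda'=\frac{4}{\norm r\norm{r'}\norm u\norm v}.
\]
Dividing gives
\[
  \frac{\norm z^2}{\norm r\norm{r'}}\le\frac{\cosh(t/2)+\cos\theta}{2}.
\]
Now $\cosh(t/2)-1\le(\cosh t-1)/4$, so for $B=4$ we have $\E\cosh(t/2)\le1+\frac14\sin^2\theta$. Also $\cos\theta\le1-\frac12\sin^2\theta$. The expectation of the right side is therefore at most $1-\frac18\sin^2\theta$. The claim follows from the inequality $\log x\le x-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:converse}}

We use a standard moment bound for chi-squared variables:
\begin{equation}\label{eq:chi}
  \big\|\log\chi_B^2-\E\log\chi_B^2\big\|_{L^p}\le C\sqrt{p/B}\qquad(2\le p\le B).
\end{equation}
To see it, note that the cumulant generating function of $\log\chi^2_B$ at a point $z$ has second derivative $\sum_{i\ge0}(B/2+z+i)^{-2}$, which is at most $C/B$ for $|z|\le B/4$. Then take expectations in $|x|^p\le(p/z)^p(e^{zx}+e^{-zx})$ with $z=\sqrt{pB}/4$.

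\begin{proof}
Put $p=2+\log M$ and $b=\lceil C_0p\rceil$, where $C_0\ge4$ is an absolute constant fixed below. By the chain rule, the mutual information equals $\sum_{m<M}I_m$, where
\[
  I_m=h(y_{m+1}\mid\cF_m,a_{m+1})-\tfrac12\log(2\pi e\sigma^2).
\]
Since $\E y_{m+1}^2\le\sigma^2+R^2$, we have $I_m\le\Lambda/2$. Call $m$ \emph{interior} if $b\le m<M-b$. The other indices contribute at most $b\Lambda$ in total, so it remains to bound the interior ones. All time indices below are less than $M$.

\textbf{Step 1: Residuals.} For Gaussian rows, let $\cH_l$ be generated by $\cF_l$ and $X$, and define the residual of $c\in\R^n$ by
\[
  r_l(c)=(X-c,\ \sigma)\in\R^{n+1}.
\]
For orthogonal rows, write $a_i=\sqrt n\,u_i$ and $g=\sum_{i\le n}\xi_iu_i$. The vector $g$ is standard Gaussian and independent of $X$ and the rows. With $\widetilde X=X+(\sigma/\sqrt n)g$ we have $y_i=\ip{a_i,\widetilde X}$. Let $\cH_l$ be generated by $\cF_l$ and $\widetilde X$, and define
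\[
  r_l(c)=\sqrt{\tfrac{n}{n-l}}\ \Pi_l(\widetilde X-c).
\]
In both cases $r_l$ is affine in $c$. Put $e_l(c)=\norm{r_l(c)}^2$. For $\cF_l$-measurable $c$, the residual is almost surely nonzero and has the following properties.

\begin{itemize}
\item[(P1)] $\E[(y_{l+1}-\ip{a_{l+1},c})^2\mid\cH_l]=e_l(c)$, and $\E[e_l(c)\mid\cF_l,X]=\sigma^2+\norm{X-c}_l^2$.

\item[(P2)] From $\cF_{l+B}$ and a fresh independent seed one can compute $\Gamma r_l(c)$. Here $\Gamma$ has $B$ rows, does not depend on $c$, and, given $\cH_l$, is a standard Gaussian matrix on the space containing the residuals $r_l$. We call $\Gamma$ a \emph{probe}.

For Gaussian rows, take the rows of $\Gamma$ to be $(a_i,\xi_i)$ for $l<i\le l+B$. For orthogonal rows, let $V$ have rows $u_{l+1},\dots,u_{l+B}$. The entries of $Vr_l(c)$ are $(y_i-\ip{a_i,c})/\sqrt{n-l}$. Take $\Gamma=W^{1/2}V$, where the seed $W$ is a $B\times B$ standard Wishart matrix with $n-l$ degrees of freedom. This is the polar decomposition of a standard Gaussian matrix on the range of $\Pi_l$.

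\item[(P3)] For $l'>l$, the ratio $e_{l'}(c)/e_l(c)$ is independent of $\cH_l$ and has mean one, and its law does not depend on $c$. For Gaussian rows it equals one. For orthogonal rows, rotation invariance shows that it has the law of
\[
  \frac{\chi^2_{n-l'}/(n-l')}{\chi^2_{n-l}/(n-l)},
\]
where the numerator uses a subset of the squares in the denominator.
\end{itemize}

In addition, every $c\in\R^n$ satisfies
\begin{equation}\label{eq:growth}
  e_{l'}(c)\le\frac{M-l}{M-l'}\,e_l(c)\qquad(l<l'<M).
\end{equation}
For orthogonal rows this holds because $\norm{\Pi_{l'}v}\le\norm{\Pi_lv}$ and $M\le n$.

\textbf{Step 2: The best error curve.} Let $\kappa_l$ be the infimum of $\E\log(e_l(c)/\sigma^2)$ over $\cF_l$-measurable $c$. Allowing $c$ to use an independent seed does not lower the infimum, since we can condition on the seed. By (P1) and Jensen's inequality,
\begin{equation}\label{eq:kappa}
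  \kappa_l\le2\,\E\,\alpha_l(D,X),\qquad \kappa_0\le\Lambda .
\end{equation}
By (P3) and Jensen's inequality, $\E\log e_{l'}(c)\le\E\log e_l(c)$ for $\cF_l$-measurable $c$ and $l'>l$. In particular $\kappa_l$ is nonincreasing.

We also have $\kappa_l\ge-2$. For Gaussian rows, $e_l\ge\sigma^2$. For orthogonal rows, put $d=n-l$. Given $\cF_l$ and $X$, the variable $d\,e_l(c)/\sigma^2$ is a noncentral $\chi_d^2$. It dominates the central one, and $\E\log(\chi_d^2/d)\ge\E\log\chi_1^2>-2$.

For each $l$, fix an $\cF_l$-measurable $c_l$ with $\E\log(e_l(c_l)/\sigma^2)\le\kappa_l+1/M$.

\textbf{Step 3: The residuals turn slowly.} Let $i<l$ and $l+4\le m$. Let $\theta_{i,l}$ be the angle between $r_l(c_i)$ and $r_l(c_l)$. Using a probe with four rows at time $l$, form the convex combination $c^*$ of $c_i$ and $c_l$ with the weights of Lemma~\ref{lem:angle}(b). Both $c_i$ and $c_l$ satisfy $\E\log(e_l(\cdot)/\sigma^2)\le\kappa_i+1/M$. Applying the lemma conditionally on $\cH_l$ gives
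\[
  \E\log(e_l(c^*)/\sigma^2)\le\kappa_i+\frac1M-\frac18\,\E\sin^2\theta_{i,l}.
\]
The estimate $c^*$ is available at time $l+4$, so~\eqref{eq:growth} gives
\[
  \kappa_m\le\kappa_{l+4}\le\E\log(e_l(c^*)/\sigma^2)+\frac4{M-m}.
\]
Combining the two bounds,
\begin{equation}\label{eq:turn}
  \E\sin^2\theta_{i,l}\le8(\kappa_i-\kappa_m)+\frac{40}{M-m}.
\end{equation}

\textbf{Step 4: Tracking the error.} Fix an interior $m$. We will estimate $S=\log e_m(c_{m-b})$ from $\cF_m$ and independent seeds. Let $J$ be the largest integer with $2^Jb\le m$. Set $\tau_{-1}=m$, and for $0\le j\le J$ set
\[
  \tau_j=m-2^jb,\qquad c^j=c_{\tau_j},\qquad B_j=\tau_{j-1}-\tau_j .
\]
Then $B_j\ge\max(b,2^{j-1}b)$ and $B_J\ge m/4$. We have the telescoping identity
\begin{equation}\label{eq:chain}
  S=\log e_{\tau_J}(c^J)
   +\sum_{j=0}^{J-1}\log\frac{e_{\tau_j}(c^j)}{e_{\tau_j}(c^{j+1})}
   +\sum_{j=0}^{J}\log\frac{e_{\tau_{j-1}}(c^j)}{e_{\tau_j}(c^j)} .
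\end{equation}
Call the last sum $U$. By (P3) its terms are independent, with laws that do not depend on the estimates. So $U$ has the law of $\log(e_m(0)/e_{\tau_J}(0))$. It is zero for Gaussian rows. For orthogonal rows it is distributed as a constant plus the difference of the logarithms of two chi-squared variables, each with at least $M-m>b$ degrees of freedom.

Let $\Gamma_j$ be the probe at time $\tau_j$ built from measurements $\tau_j+1,\dots,\tau_{j-1}$. Define
\[
  \wh S=\Big(\log\norm{\Gamma_Jr_{\tau_J}(c^J)}^2-\E\log\chi^2_{B_J}\Big)
   +\sum_{j=0}^{J-1}\log\frac{\norm{\Gamma_jr_{\tau_j}(c^j)}^2}{\norm{\Gamma_jr_{\tau_j}(c^{j+1})}^2}
   +\E U .
\]
Subtracting this from~\eqref{eq:chain} term by term gives
\[
  t:=S-\wh S=t_J+t_{J-1}+\dots+t_0+(U-\E U).
\]
The probes use disjoint blocks of measurements, which occur in the order $J,J-1,\dots,0$. The variables $t_J,\dots,t_{j+1}$ are determined by $\cH_{\tau_j}$ and the earlier seeds, and given these $\Gamma_j$ is standard Gaussian. By Lemma~\ref{lem:angle}(a), the $t_j$ are therefore martingale differences, and
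\[
  \E t_j^2\le\frac{4\,\E\sin^2\theta_{\tau_{j+1},\tau_j}}{B_j-2}\qquad(j<J).
\]
By~\eqref{eq:chi}, $\E t_J^2\le C/m$ and $\mathrm{Var}(U)\le C/(M-m)$. Since $\tau_j+4\le m$, we can apply~\eqref{eq:turn}, and we obtain
\begin{equation}\label{eq:t2}
  \E t^2\le\frac Cm+\frac C{M-m}+C\sum_{j\ge0:\ 2^{j+1}b\le m}\frac{\kappa_{m-2^{j+1}b}-\kappa_m}{2^jb}.
\end{equation}

We also need a tail bound. Up to sign, each $t_j$ is a centered $\log\chi^2_{B_j}$ variable or a difference of two of them. By~\eqref{eq:chi} and the triangle inequality,
\[
  \norm{t}_{L^p}\le C\sum_{j=0}^J\sqrt{p/B_j}+C\sqrt{p/b}\le C'\sqrt{p/b}.
\]
Choose $C_0$ so that the right side is at most $1/e$. Markov's inequality then gives
\begin{equation}\label{eq:tail}
  \mathbb{P}(t>1)\le e^{-p}\le1/M .
\end{equation}

\textbf{Step 5: Forecasting the next measurement.} Let $\zeta=y_{m+1}-\ip{a_{m+1},c_{m-b}}$. Condition on $\cH_m$ and the seeds. Then $S$ and $\wh S$ are fixed, and $\zeta$ has second moment $e^S$ by (P1). Let $f$ be the mixture of the $N(0,e^{\wh S})$ density, with weight $1-1/M$, and the Cauchy density of scale $e^{\wh S/2}$, with weight $1/M$.

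If $t\le1$, we keep only the Gaussian component. Using $e^t-1-t\le t^2$, the conditional expectation of $-\log f(\zeta)$ is at most
\[
  \frac2M+\frac12\log(2\pi)+\frac{\wh S}2+\frac{e^t}2\ \le\ \frac12\log(2\pi e)+\frac S2+\frac{t^2}2+\frac2M .
\]
If $t>1$, we keep only the Cauchy component. By Jensen's inequality, the conditional expectation is at most
\[
  \log M+\log\pi+\frac{\wh S}2+\log(1+e^t)\ \le\ \frac12\log(2\pi e)+\frac S2+\frac{t^2}2+1+\log M .
\]
The density $f$ depends only on $\cF_m$ and the independent seeds, so $h(y_{m+1}\mid\cF_m,a_{m+1})\le\E[-\log f(\zeta)]$. By Step 2, $\E S\le\log\sigma^2+\kappa_{m-b}+1/M$. With~\eqref{eq:tail}, we conclude that
\begin{equation}\label{eq:Im}
  I_m\le\frac{\kappa_{m-b}}2+\frac{\E t^2}2+\frac{4+\log M}{M}.
\end{equation}

\textbf{Step 6: Summing.} We sum~\eqref{eq:Im} over interior $m$. By~\eqref{eq:kappa} and $\alpha_l\ge0$, the first terms add up to at most $\E\Area_M(D,X)$. The last terms add up to at most $4+\log M$.

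For the middle terms we use~\eqref{eq:t2}. The sums of $1/m$ and of $1/(M-m)$ are each at most $1+\log M$. For any lag $k<M$,
\[
  \sum_{m=k}^{M-1}(\kappa_{m-k}-\kappa_m)\le k(\kappa_0-\kappa_{M-1})\le k(\Lambda+2),
\]
because each decrement $\kappa_l-\kappa_{l+1}\ge0$ is counted at most $k$ times. Taking $k=2^{j+1}b$ shows that each level $j$ contributes at most $C(\Lambda+2)$, and there are at most $\log_2M$ levels. Adding the bound $b\Lambda$ for the indices that are not interior gives
\[
  \sum_{m<M}I_m\le\E\Area_M(D,X)+C(1+\Lambda)\log 2M . \qedhere
\]
\end{proof}

\end{document}
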